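\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\Jump}{\operatorname{Jump}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stable Sparse Measure Recovery in Any Dimension:\\ Nearly Optimal Moments and a Polynomial-time Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct $nd\cdot\polylog(nd/\epsilon)$ Lipschitz moments on the unit ball of $\R^d$, and a decoder that runs in time $\poly(n,d,\log(1/\epsilon))$. From noisy moments of any probability measure, the decoder computes a measure with at most $n$ atoms. Its Wasserstein error is at most $\epsilon$ plus a polylogarithmic multiple of the noise and of the best possible error with $n$ atoms. The same moments serve all measures, and no separation or lower bound on the weights is needed. The number of moments and the amplification of noise are optimal up to powers of the logarithm. In particular, compressive $n$-median clustering admits a sketch of nearly linear size with an efficient decoder. The decoder glues small tables of moments along random walks. Its analysis rests on a resampling inequality for random partitions that holds for all sparse measures at once.
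\end{abstract}

\section{Introduction}

\subsection{Compressed sensing}

Compressed sensing recovers an $n$-sparse vector in $\R^M$ from $O(n\log M)$ linear measurements \cite{CRT,FR}. Four properties hold together. The number of measurements is \emph{nearly optimal}. The decoder runs in \emph{polynomial time}. Recovery is \emph{uniform}: one measurement matrix serves all signals. It is also \emph{stable}: the error is proportional to the noise and to the distance of the signal from the sparse ones.

For measures on $\R^d$, these properties do not follow by discretization. A grid has exponentially many points in $d$, and a slightly blurred atom can occupy exponentially many of them. The purpose of this paper is to obtain all four properties for measures, with errors measured by optimal transport.

\subsection{Sparse measure recovery}

Let $\Omega$ be the closed unit ball of $\R^d$, with Euclidean norm $|\cdot|$. Let $\cP_n$ be the set of probability measures on $\Omega$ with at most $n$ atoms. A map $\Phi:\Omega\to\R^m$ defines the generalized moments $\Phi\mu=\int\Phi\,d\mu$. We write $W$ for the Wasserstein-1 distance and set
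\[
\sigma_n(\mu)=\min_{\nu\in\cP_n}W(\mu,\nu).
\]

Daneshmand and Bach \cite{DB} asked how the choice of moments affects the complexity of recovering $\mu$. They designed moments for which $n$ equal atoms on the sphere, with separation $\ell$, are found in time $O((nd)^2\epsilon^{-2}+(nd)^4\ell^{-2})$. Their algorithm solves one-dimensional problems and glues the answers. It succeeds with high probability for each fixed, exactly sparse measure. The polynomial-time method of Huang and Kakade \cite{HK} uses Fourier moments, and it also treats one separated measure at a time. Fan and Li \cite{FL} remove the separation, but need moment errors that are exponentially small in $n$.

Uniform guarantees have been studied in compressive clustering. Gribonval et al.~\cite{GBKT} prove that about $n^2d$ random Fourier moments suffice for separated centers. Their decoder is a non-convex program with no known efficient solver. Experiments suggest that the right number of moments is of order $nd$ \cite{KTTG}. Indeed $O(nd)$ moments can be injective on $\cP_n$ \cite{Amir}, but injectivity gives neither stability nor an algorithm. Embeddings that sort projections are stable for equal weights. They are not linear in the measure, and their distortion for the Wasserstein-2 distance is at least of order $\sqrt n$ \cite{Dym}.

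The closest guarantees come from sketching. Indyk and Price \cite{IP} and Backurs et al.~\cite{BIRW} bound the recovery error by a multiple of $\sigma_n(\mu)$ for measures on grids. Braverman et al.~\cite{BFLSY} cluster high-dimensional data from a linear sketch of size $n\cdot\poly(d)$, up to logarithms. These are randomized guarantees for a measure that is fixed before the sketch is drawn.

\subsection{Main results}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
There are a map $\Phi:\Omega\to\R^m$, with $m=nd\cdot\polylog(nd/\epsilon)$ and $\|\Phi(x)-\Phi(x')\|_1\le|x-x'|$, and a decoder with running time $\poly(n,d,\log(1/\epsilon))$, such that the following holds. For every probability measure $\mu$ on $\Omega$ and every $y\in\R^m$, the output $\nu\in\cP_n$ of the decoder on $y$ obeys
\[
W(\mu,\nu)\le\polylog(nd/\epsilon)\,\big(\sigma_n(\mu)+\|y-\Phi\mu\|_1\big)+\epsilon .
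\]
\end{theorem}

The Lipschitz condition fixes the unit in which noise is measured. Both $\mu$ and the noise may be chosen with knowledge of $\Phi$. To our knowledge, this is the first scheme for measures in high dimension that has all four properties above. For small $\epsilon$, any scheme needs $m\ge nd$, and for $d\ge2$ it must amplify noise by $\Omega(\sqrt{\log n})$ (Proposition~\ref{prop:lower}).

\subsection{Limitations and discussions}

Our moments are designed for the task, as in the high-dimensional result of \cite{DB}. They are piecewise linear functions, and we do not know whether Fourier moments allow the same theorem. The powers of the logarithm and the degree of the running time are large, so the algorithm is not practical as it stands. The map $\Phi$ is drawn at random once, and we have no efficient test that a given draw is good.

The lower bound on the amplification concerns the noise term only. The factor in front of $\sigma_n(\mu)$ may be improvable to a constant, which is attainable when uniformity is not required \cite{IP,BFLSY}.

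\subsection{Outline}

The construction has three steps.
\begin{itemize}
\item Section~\ref{sec:moments} builds $d\cdot\polylog$ random partitions at each scale. Resampling a point inside its cell rarely moves it far, for every sparse measure. As a consequence, joint histograms of pairs of partitions control the Wasserstein distance.
\item Section~\ref{sec:glue} glues these histograms to locate most of the mass that a current estimate has missed.
\item Section~\ref{sec:alg} compresses the histograms and iterates the gluing step.
\end{itemize}
Sections~\ref{sec:lower} and~\ref{sec:app} give lower bounds and applications. The proofs are in the Appendix.

\section{Moments from random partitions}\label{sec:moments}

Fix $n,d\ge1$ and $0<\epsilon\le1/2$. Let $\Lambda=\lceil\log_2(nd/\epsilon)\rceil+\Lambda_0$, where the integer $\Lambda_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute and, in bounds stated in terms of $\Lambda$, do not depend on $\Lambda_0$. We use the following parameters.
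\begin{center}
\begin{tabular}{ll}
$J=2\Lambda$ and $s_j=2^{-j}$ & number of levels, and scale of level $j$\\
$T_0=10d\Lambda$ & number of partitions allowed to fail at a point\\
$T=2^h\in[\Lambda^{14}T_0,\,2\Lambda^{14}T_0)$ & partitions per level, indexed by $\tau\in\{0,1\}^h$\\
$N=nd\Lambda^{20}$ & largest support used in the analysis\\
$t=5\lceil\log_2N\rceil$ and $B=150\,t\,2^t$ & projections per filter, and filters per partition\\
$L=C_0t^{5/2}$ and $\delta=tT_0/T$ & Lipschitz constant, and failure rate
\end{tabular}
\end{center}
Here $C_0\ge6$ is an absolute constant fixed in the proof of Lemma~\ref{lem:sample}. Note that $J,T\le N$ and
\begin{equation}\label{eq:orders}
h+1\le t=O(\Lambda),\qquad L=O(\Lambda^{5/2}),\qquad \delta=O(\Lambda^{-13}),\qquad B=\poly(n,d,\Lambda).
\end{equation}

\subsection{Filters, cells and digits}

A \emph{filter} of level $j$ is drawn as follows. Take independent $\gamma_1,\dots,\gamma_t\sim\mathcal N(0,I_d)$ and $b_1,\dots,b_t$ uniform on $[0,1]$, and put
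\[
\theta(x)=\max_{i\le t}\dist\big(\ip{\gamma_i}{x}/s_j+b_i,\ \Z\big).
\]
The filter is the function $g$ that equals $1$ where $\theta\le\frac14$, equals $0$ where $\theta\ge\frac14+\frac1t$, and is affine in $\theta$ in between.

For each $1\le j\le J$ and $\tau\in\{0,1\}^h$, draw a list of $B$ independent filters $g_{j,\tau,1},\dots,g_{j,\tau,B}$ of level $j$. For each $\tau$, also draw $u_\tau\sim\mathcal N(0,I_d)$. All draws are independent. Given a point $x$ and a threshold $\xi\in[0,1)$, define its \emph{cell} and its \emph{digit} by
\[
G_{j,\tau}(x,\xi)=\min\{c:\ g_{j,\tau,c}(x)>\xi\},\qquad
D_{j,\tau}(x,\xi)=\Big\lfloor\frac{\ip{u_\tau}{x}}{Ls_j}+\xi\Big\rfloor \bmod 16 .
\]
The minimum of the empty set is a special cell $\bot$, and $G_{0,\tau}$ is constant. The cells combine hashing by random projections \cite{DIIM} with the first-hit rule of ball partitioning \cite{AI}. Averaging over $\xi$ will make the moments Lipschitz. Let $\Delta_{j,\tau}(x,x')$ be the Lebesgue measure of the set of $\xi$ for which $G_{j,\tau}$ or $D_{j,\tau}$ differs at $(x,\xi)$ and $(x',\xi)$.

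\begin{lemma}[A good draw]\label{lem:sample}
With probability at least $0.99$, the following hold for all $1\le j\le J$, $x,x'\in\Omega$, $v\in\R^d$, and all $I\subset\{0,1\}^h$ with $|I|\ge T_0$.
\begin{itemize}
\item[(a)] At most $T_0$ indices $\tau$ have $G_{j,\tau}(x,\xi)=\bot$ for some $\xi$. The lists $(j,\tau)$ with $\tau\in I$ contain $O(t|I|)$ filters that are positive at $x$.
\item[(b)] $\sum_{\tau\in I}\Delta_{j,\tau}(x,x')\le L|I|\,|x-x'|/s_j$.
\item[(c)] For every $Y\subset\Omega$ with $|Y|\le N$, at most $T_0|Y|$ filters of level $j$ are positive at two points of $Y$ that are more than $2s_j$ apart.
\item[(d)] $\sum_\tau|\ip{u_\tau}v|\ge T|v|/2$ and $\sum_\tau\ip{u_\tau}v^2\le4T|v|^2$. Fewer than $T_0$ indices have $|\ip{u_\tau}v|>3\sqrt t\,|v|$.
\end{itemize}
\end{lemma}

From now on we fix a draw with these properties.

\subsection{Resampling inside a cell}

Cells can contain points that are far apart, and an adversary may place atoms at such points. To measure the effect, draw a point from a finite measure $\rho$ on $\Omega\times[0,1)$, and redraw it from $\rho$ conditioned on its cell. The mass of long jumps is
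\[
\Jump_{j,\tau}(\rho)=\sum_c\frac{(\rho\otimes\rho)\{G_{j,\tau}(x,\xi)=G_{j,\tau}(x',\xi')=c,\ |x-x'|>2s_j\}}{\rho\{G_{j,\tau}=c\}},
\]
where cells of mass zero are omitted.

\begin{lemma}[Resampling]\label{lem:resample}
Let $Y\subset\Omega$ with $|Y|\le N$, and let $w:Y\to[0,\infty)$. Let $(\rho_\tau)$ be measures on $Y\times[0,1)$ such that
\begin{equation}\label{eq:dom}
\sum_{\tau\in I}\rho_\tau(\{x\}\times[0,1))\le|I|\,w(x)\qquad\text{whenever $x\in Y$ and $|I|\ge T_0$.}
\end{equation}
Then $\frac1T\sum_\tau\Jump_{j,\tau}(\rho_\tau)\le\delta\sum_{x\in Y}w(x)$ for every $1\le j\le J$.
\end{lemma}

This is our main new tool. It covers all supports of size $N$, although the number of partitions depends only logarithmically on $N$. The reason is that every cell has its own randomness. Failures spread over many cells are very unlikely, while failures in a few heavy cells are already visible on a small sample of the measure.

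\subsection{Tables of moments}

For two functions $P,P'$ of $(x,\xi)$ with finite ranges, their \emph{table} at $x$ is the matrix with entries
\[
\Leb\{\xi:\ P(x,\xi)=c,\ P'(x,\xi)=c'\}.
\]
Its integral against $\mu$ is the joint law of $(P,P')$ under $\mu\otimes\Leb$. For each label $(j,\tau)$ with $j\ge1$, we take $P=G_{j,\tau}$ and the following choices of $P'$:
\begin{itemize}
\item a \emph{vertical} table, with $P'=G_{j-1,\tau}$;
\item $h$ \emph{horizontal} tables, with $P'=G_{j,\tau'}$, where $\tau'$ differs from $\tau$ in one bit;
\item $j$ \emph{digit} tables, with $P'=D_{i,\tau}$ for $1\le i\le j$.
\end{itemize}
Let $\Psi(x)\in\R^M$ list the entries of all these tables, those of level $j$ being multiplied by $s_j/T$.

\begin{lemma}[Size]\label{lem:size}
The dimension $M$ and the time to evaluate $\Psi$ are $\poly(n,d,\Lambda)$. Each $\Psi(x)$ has at most $q=O(d\Lambda^{18})$ nonzero entries. Moreover, $\|\Psi(x)-\Psi(x')\|_1\le K_0|x-x'|$ with $K_0=4LJ(1+h+J)=O(\Lambda^{9/2})$.
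\end{lemma}

Hence $\|\Psi\mu-\Psi\nu\|_1\le K_0W(\mu,\nu)$ for all probability measures. For sparse measures there is a converse.

\begin{lemma}[Moments control transport]\label{lem:embed}
If $\mu$ and $\nu$ are probability measures on $\Omega$ with $|\supp\mu\cup\supp\nu|\le N$, then
\[
W(\mu,\nu)\le12\,\|\Psi\mu-\Psi\nu\|_1+8s_J .
\]
\end{lemma}

Comparing transport with multiscale histograms goes back to \cite{IT}, and to \cite{AIK} in high dimension. The point of Lemma~\ref{lem:embed} is that $d\cdot\polylog$ partitions serve all pairs of sparse measures together.

\section{From moments to locations: gluing}\label{sec:glue}

Lemma~\ref{lem:embed} lets us fit weights on a given finite set by linear programming. It remains to find that set. A cell and its digits reveal only one projection of an atom, so we must decide which cells of different partitions belong together.

We read each horizontal table as a transition matrix between two partitions. Following such a transition amounts to resampling a point inside its cell. Any two indices are joined by at most $h$ transitions. By Lemma~\ref{lem:resample}, the point usually moves by only $O(hs_j)$ along the way. It may well pass from one atom to another, which is why no separation is needed.

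Light atoms can still be hidden in the cells of distant heavy atoms. We therefore run the walk on the residual left by a current estimate $\nu$.

\begin{algorithm}[ht]
\caption{Gluing}\label{alg:glue}
\textbf{Input:} $z\in\R^M$ and $\nu\in\cP_n$.
\begin{enumerate}
\item In each horizontal and digit table of $z-\Psi\nu$, set the negative entries to zero and scale every nonzero row to have sum one. Call $(j,\tau_0,c_0)$ a \emph{root} if row $c_0$ is nonzero in one of these matrices with label $(j,\tau_0)$.
\item For each root and each $\tau\in\{0,1\}^h$, compute a number $p(\tau)$ as follows.
\begin{enumerate}
\item Let $\tau_k$ have the first $k$ bits of $\tau$ and the last $h-k$ bits of $\tau_0$. Start from the point mass at $c_0$. For each $k=0,\dots,h-1$ with $\tau_{k+1}\ne\tau_k$, apply the matrix of $(G_{j,\tau_k},G_{j,\tau_{k+1}})$.
\item For each $i\le j$, apply the matrix of $(G_{j,\tau},D_{i,\tau})$ to the result of (a). Let $a_i$ be a residue of largest mass.
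\item Put $p_0=0$, let $p_i$ be a point of $Ls_i(a_i+16\Z)$ nearest to $p_{i-1}$, and put $p(\tau)=p_j$.
\end{enumerate}
\item For each root, minimize $\sum_\tau|\ip{u_\tau}x-p(\tau)|$ over $x\in\R^d$, and project a minimizer onto $\Omega$.
\end{enumerate}
\textbf{Output:} the set $S$ formed by these points and $\supp\nu$.
\end{algorithm}

\begin{lemma}[Gluing]\label{lem:glue}
Let $\mu,\nu\in\cP_n$, and let $z$ have at most $nq$ nonzero entries. The output of Algorithm~\ref{alg:glue} satisfies $|S|\le2nq+n$ and
\[
\int\dist(x,S)\,d\mu(x)\le O(L)\big(\|z-\Psi\mu\|_1+s_J\big)+O(\delta L^2\Lambda^3)\,W(\mu,\nu).
\]
\end{lemma}

In \cite{DB}, every coordinate is glued to the first one. Uniform recovery cannot rely on a single reference of this kind, so we spread the gluing over a hypercube. Linking pieces along a graph is known from the recovery of discrete heavy hitters \cite{GLPS,LNNT}, where each item has an exact name. Step 3 is error correction by $\ell_1$ regression \cite{CT}.

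\section{A polynomial-time algorithm}\label{sec:alg}

The vector $\Psi\mu$ is long, but it is $nq$-sparse for $\mu\in\cP_n$. We compress it with the normalized adjacency matrix of a random expander, using the following result \cite{BGIKS}, \cite[Chapter 13]{FR}. For $k\le M/2$, one can draw in time $\poly(M)$ a matrix $A$ with $M$ columns and $O(k\log M)$ rows such that, with probability at least $0.99$,
\begin{equation}\label{eq:nsp}
\|Av\|_1\le\|v\|_1\quad\text{and}\quad\|v_U\|_1\le\tfrac12\|v_{U^c}\|_1+2\|Av\|_1\qquad\text{for all $v\in\R^M$ and $|U|\le k$.}
\end{equation}
We take $k=nq$ and define the moments by
\[
\Phi=A\Psi/K_0 .
\]

We also use the deterministic polynomial-time algorithm of \cite{CGTS} for the weighted $n$-median problem in a finite metric space, which has a constant approximation ratio. Restricting centers to the data points loses at most a factor two. Thus, from a finitely supported probability measure $\nu'$, it gives a measure in $\cP_n$ at distance $O(\sigma_n(\nu'))$ from $\nu'$.

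\begin{algorithm}[ht]
\caption{Sparse measure recovery}\label{alg:main}
\textbf{Input:} $y\in\R^m$.
\begin{enumerate}
\item Minimize $\|v\|_1+3\|Av-K_0y\|_1$ over $v\in\R^M$. Obtain $z$ from a minimizer by keeping its $nq$ entries of largest magnitude.
\item Let $\nu$ be the point mass at the origin, and repeat $J$ times:
\begin{enumerate}
\item compute $S$ by Algorithm~\ref{alg:glue} with input $(z,\nu)$;
\item let $\nu'$ minimize $\|z-\Psi\nu'\|_1$ over probability measures on $S$;
\item replace $\nu$ by the $n$-median approximation of $\nu'$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} $\nu$.
\end{algorithm}

The loop enlarges, fits and prunes the support in the manner of CoSaMP \cite{NT}. In running times, we count an elementary real operation or a random sample as one step, and a linear program of polynomial size as polynomially many steps.

\begin{theorem}\label{thm:main}
Let $n,d\ge1$ and $0<\epsilon\le1/2$. The map $\Phi$ has $m=O(nd\Lambda^{19})$ coordinates. With probability at least $0.98$ over its construction, the following hold.
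\begin{itemize}
\item[(i)] $\|\Phi(x)-\Phi(x')\|_1\le|x-x'|$ for all $x,x'\in\Omega$.
\item[(ii)] Drawing $\Phi$, evaluating it at a point, and running Algorithm~\ref{alg:main} each take time $\poly(n,d,\log(1/\epsilon))$.
\item[(iii)] For every probability measure $\mu$ on $\Omega$ and every $y\in\R^m$, the output $\nu\in\cP_n$ of Algorithm~\ref{alg:main} satisfies
\[
W(\mu,\nu)\le K\big(\sigma_n(\mu)+\|y-\Phi\mu\|_1\big)+\epsilon,\qquad K=O(\Lambda^{12}).
\]
\end{itemize}
\end{theorem}

The decoder is deterministic, and it is not told $\sigma_n(\mu)$ or the noise level.

\section{Lower bounds}\label{sec:lower}

Even unlimited computation cannot improve $m$ or the amplification of noise by more than powers of the logarithm.

\begin{proposition}\label{prop:lower}
Let $\Phi:\Omega\to\R^m$ satisfy (i), and let $\epsilon<1/(8n^2)$. Suppose that some map $y\mapsto\nu(y)$ satisfies $W(\mu,\nu(y))\le K\|y-\Phi\mu\|_1+\epsilon$ for all $\mu\in\cP_n$ and all $y$. Then $m\ge nd$. If $d\ge2$, then also $K=\Omega(\sqrt{\log n})$.
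\end{proposition}

The first bound is a standard application of the Borsuk--Ulam theorem. The second follows from a theorem of Naor and Schechtman \cite{NS}.

\section{Separated atoms and compressive clustering}\label{sec:app}

\paragraph{Separated atoms.} Consider the setting of \cite{DB}: $n$ atoms of equal weight with separation $\ell$, and a target accuracy $\epsilon<\ell/2$. Apply Theorem~\ref{thm:main} with accuracy $\epsilon/(2n)$. If the noise is at most $\epsilon/(2nK)$, then $W(\mu,\nu)\le\epsilon/n$. Each atom of $\mu$ therefore has an atom of $\nu$ within distance $\epsilon$, and the separation makes this correspondence a bijection. The number of moments is $nd\cdot\polylog(nd/\epsilon)$, and the dependence of the running time on $1/\epsilon$ drops from polynomial to polylogarithmic.

\paragraph{Compressive clustering.} Let $\mu$ be the empirical measure of a data set in $\Omega$. Its optimal $n$-median cost is exactly $\sigma_n(\mu)$. From the average $\Phi\mu$ alone, Algorithm~\ref{alg:main} finds at most $n$ centers with
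\[
\int\dist(x,\supp\nu)\,d\mu(x)\le K\sigma_n(\mu)+\epsilon .
\]
Thus a sketch of size $nd$, up to logarithms, suffices for efficient approximate clustering with no assumption on the data. The sum of $\Phi$ over the data can be maintained under insertions, deletions and merges. By uniformity, the guarantee persists when the updates depend on $\Phi$ or on earlier outputs.

\section{Conclusion}

With suitable moments, sparse measures in any dimension can be recovered under the same four guarantees as sparse vectors, up to logarithmic factors. Two questions remain open. Can the factor in front of $\sigma_n(\mu)$ be a constant with a nearly linear number of moments? Can Fourier moments match Theorem~\ref{thm:main}? Our proof uses independent randomness in every cell, so the second question seems to need another idea.

\appendix

\section{Random partitions}

\subsection{Proof of Lemma~\ref{lem:sample}}

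Each failure probability below tends to zero as $\Lambda\to\infty$, uniformly in $n$ and $d$.

\paragraph{Gaussian vectors.} The construction uses at most $JTBt+T\le e^{2t}$ Gaussian vectors. A $k\times d$ Gaussian matrix has operator norm above $\sqrt k+\sqrt d+r$ with probability at most $e^{-r^2/2}$. Take $r=\sqrt{6kt}$ and a union bound. For every $k\ge T_0$, any collection $\Gamma$ of at most $k$ of the vectors then forms a matrix of norm at most $3\sqrt{kt}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:gauss}
\sum_{\gamma\in\Gamma}|\ip\gamma v|\le3k\sqrt t\,|v|\qquad\text{for all }v.
\end{equation}
This gives the last claim of (d). It also shows that every vector has length at most $3\sqrt{T_0t}\le2^\Lambda$.

The second claim of (d) is the same norm bound with $k=T$ and $r=\sqrt T/2$. For the first, symmetrization and the contraction principle give
\[
\mathbb E\sup_{|v|=1}\Big|\sum_\tau|\ip{u_\tau}v|-T\sqrt{2/\pi}\Big|\le4\sqrt{Td},
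\]
and we apply Markov's inequality.

\paragraph{A net.} Let $\mathcal X\subset\Omega$ be a $2^{-4\Lambda}$-net with $|\mathcal X|\le e^{4d\Lambda}$. Moving $x$ to a nearest net point $\bar x$ changes each $\theta$ by at most $2^{\Lambda}2^{-4\Lambda}/s_J\le1/t$. Say that a filter \emph{covers} $\bar x$ if $\theta(\bar x)\le\frac14-\frac1t$, and \emph{touches} $\bar x$ if $\theta(\bar x)\le\frac14+\frac2t$. A filter that covers $\bar x$ equals $1$ at $x$. A filter that is positive at $x$ touches $\bar x$. Since $\PP(\theta(\bar x)\le a)=(2a)^t$ for $0\le a\le\frac12$,
\[
\PP(\text{covers }\bar x)\ge e^{-5}2^{-t},\qquad\PP(\text{touches }\bar x)\le e^82^{-t}.
\]
We use the following Chernoff bound: a sum of independent indicators with mean at most $\lambda$ reaches $k\ge e^2\lambda$ with probability at most $e^{-k}$.

\paragraph{Part (a).} A list has no filter covering $\bar x$ with probability at most $e^{-t}\le1/T$. So more than $T_0$ lists of one level fail with probability at most $e^{-T_0}$. A union bound over the $J|\mathcal X|$ choices of $j$ and $\bar x$ proves the first claim.

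Put $C_1=150e^8$. The number of filters touching $\bar x$ in the lists indexed by $I$ has mean at most $C_1t|I|$. It exceeds $e^2C_1t|I|$ with probability at most $e^{-3t|I|}$. For $k\ge T_0$, there are at most $J|\mathcal X|T^k\le e^{2tk}$ choices of $(j,\bar x,I)$ with $|I|=k$. This proves the second claim.

\paragraph{Part (b).} The cells of $(x,\xi)$ and $(x',\xi)$ can differ only if $\xi$ lies between $g(x)$ and $g(x')$ for some filter $g$ in the list. Parametrize the segment from $x$ to $x'$ by $[0,1]$. At almost every point, only the positive filters have a nonzero derivative. Each such derivative is at most $(t/s_j)|\ip\gamma{x-x'}|$ in absolute value, for one vector $\gamma$ of that filter. By (a) and \eqref{eq:gauss}, the sum over the lists indexed by $I$ is $O(t^{5/2})|I||x-x'|/s_j$. Integrating along the segment bounds the contribution of the cells.

The digits differ on a set of measure at most $|\ip{u_\tau}{x-x'}|/(Ls_j)$, and we apply \eqref{eq:gauss} again. This proves (b) for a large enough $C_0$.

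\paragraph{Part (c).} Let $|\bar x-\bar x'|\ge s_j$. Modulo one, the pair $(\ip{\gamma_i}{\bar x}/s_j+b_i,\ \ip{\gamma_i}{\bar x'}/s_j+b_i)$ has density at most $1+2\sum_{k\ge1}e^{-2\pi^2k^2}\le1.01$. So a filter touches both points with probability at most $e^{16}4^{-t}1.01^t$.

Fix $k\le N$ net points. The expected number of filters of level $j$ that touch two of them at distance at least $s_j$ is at most
\[
TBN^2e^{16}4^{-t}1.01^t\le150\,t\,e^{16}2^{-2t/5}1.01^t\le1 .
\]
This number exceeds $T_0k$ with probability at most $e^{-T_0k}$, and there are at most $e^{4d\Lambda k}$ choices of the points. We take a union bound over these choices, $k$ and $j$. Points more than $2s_j$ apart remain at least $s_j$ apart after rounding to the net, so (c) follows. \qed

\subsection{Proof of Lemma~\ref{lem:resample}}

Write $\rho_\tau(x)=\rho_\tau(\{x\}\times[0,1))$ and $\bar w=\sum_xw(x)$. We may assume $\bar w>0$.

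Fix $x$. By \eqref{eq:dom}, fewer than $T_0$ indices have $\rho_\tau(x)>w(x)$. By Lemma~\ref{lem:sample}(a), at most $T_0$ indices can send $x$ to $\bot$. For all these indices, delete the mass of $\rho_\tau$ at $x$. By \eqref{eq:dom}, the total mass deleted over all $x$ and $\tau$ is at most $2T_0\bar w$. Directly from the definition, $\Jump(\rho'+\rho'')$ is at most $\Jump(\rho')$ plus twice the mass of $\rho''$. Hence, at a cost of $4T_0\bar w$, we may assume that $\rho_\tau(x)\le w(x)$ always, and that $\bot$ carries no mass.

For $\lambda>0$, take independently a Poisson number of copies of each $x\in Y$, with mean $\lambda w(x)$. Let $Y_\lambda$ be the set of points with at least one copy. For each $\tau$, thin the copies and mark them with thresholds. This gives a Poisson process of intensity $\lambda\rho_\tau$ whose locations lie in $Y_\lambda$.

Let $F_{\tau,c}$ and $r_{\tau,c}$ be the numerator and denominator of the term $c$ in $\Jump_{j,\tau}(\rho_\tau)$. With probability $\frac12\lambda^2F_{\tau,c}e^{-\lambda r_{\tau,c}}$, the cell $c$ contains exactly two points of this process, and they are more than $2s_j$ apart. In that case the filter $g_{j,\tau,c}$ is counted by Lemma~\ref{lem:sample}(c) for the set $Y_\lambda$. Therefore
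\[
\sum_{\tau,c}\tfrac12\lambda^2F_{\tau,c}\,e^{-\lambda r_{\tau,c}}\le T_0\,\mathbb E|Y_\lambda|\le T_0\min\{\lambda\bar w,N\}.
\]
Multiply by $2\lambda^{-2}$ and integrate over $\lambda\ge1/\bar w$. Since $r_{\tau,c}\le\bar w$, we get
\[
\sum_{\tau,c}\frac{F_{\tau,c}}{e\,r_{\tau,c}}\le2T_0\bar w\,(1+\ln N).
\]
The lemma follows from $4+2e(1+\ln N)\le t$. \qed

\subsection{Proof of Lemma~\ref{lem:size}}

There are at most $JT(1+h+J)$ tables, each with at most $(B+1)^2$ entries. As $\xi$ increases, a cell changes only at the values of the positive filters in its list, and a digit changes at most once. So a table is computed by sorting these breakpoints. Its number of nonzero entries is at most two plus the number of positive filters in the one or two lists involved. By Lemma~\ref{lem:sample}(a), the total is $O(J(1+h+J)tT)=O(d\Lambda^{18})$.

Between $x$ and $x'$, a table with label $(j,\tau)$ changes in $\ell_1$ by at most $2\Delta_{j,\tau}+2\Delta_{j',\tau'}$. Here $(j',\tau')$ is the label of its second variable, $j'\le j$, and $\Delta_{0,\tau}=0$. By Lemma~\ref{lem:sample}(b), the average over $\tau$ is at most $4L|x-x'|/s_j$. Multiplying by $s_j$ and summing gives $K_0$. \qed

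\section{Optimal transport}

\subsection{Proof of Lemma~\ref{lem:embed}}

Write $W=W(\mu,\nu)$. Let $\pi$ be an optimal coupling. By duality, there is a 1-Lipschitz $f$ with $\int f\,d(\mu-\nu)=W$. We approximate $f$ by a telescoping sum of functions of two consecutive cells. Fix $\tau$ and omit it from the notation.

For a triple $(x,x',\xi)$, let $k\ge1$ be the first level with $G_k(x,\xi)\ne G_k(x',\xi)$, or $k=J+1$ if there is none. Call $\tau$ \emph{exceptional} for $(x,x')$ if $|x-x'|>2s_{k-1}$ for some $\xi$. For such a $\xi$, the two points share a cell at the first level $j\ge1$ with $|x-x'|>2s_j$. By Lemma~\ref{lem:sample}(a) and (c), each pair has at most $3T_0$ exceptional indices.

\paragraph{Representatives.} For $1\le j\le J$, restrict $\pi\otimes\Leb$ to the triples with $k\le\min\{j+1,J\}$. Let $\rho_j$ be the sum of its images under the maps to $(x,\xi)$ and to $(x',\xi)$. We choose a point $r_j(c)\in\Omega$ for each cell, and let $\chi_j(x,\xi)$ be the indicator of $|r_j(G_j(x,\xi))-x|>2s_j$. If $r_j(c)$ is drawn from $\rho_j$ conditioned on $c$, the expectation of $\int\chi_j\,d\rho_j$ is $\Jump_j(\rho_j)$. So we can fix a choice with
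\begin{equation}\label{eq:rep}
\int\chi_j\,d\rho_j\le\Jump_j(\rho_j).
\end{equation}
At level $0$ we choose the origin, so that $\chi_0=0$.

\paragraph{Telescoping.} Let $[\,\cdot\,]_a$ denote clipping to $[-a,a]$. Define the following functions of $(x,\xi)$:
\[
F_j=\big[f(r_j(G_j))-f(r_{j-1}(G_{j-1}))\big]_{6s_j},\qquad e_j=\big[f(r_j(G_j))-f(x)\big]_{2s_j}.
\]
No clipping occurs in $F_j$, $e_j$ or $e_{j-1}$ when $\chi_j=\chi_{j-1}=0$. Hence
\[
|F_j-(e_j-e_{j-1})|\le12s_j(\chi_j+\chi_{j-1}).
\]
Take a triple with $k\le J$, and suppress $\xi$. For $j<k$ we have $F_j(x)=F_j(x')$. The differences $e_j-e_{j-1}$ for $j\ge k$, evaluated at $x$ minus at $x'$, sum to
\[
\big(e_J(x)-e_J(x')\big)+\big(e_{k-1}(x')-e_{k-1}(x)\big).
\]
The first bracket is at most $4s_J$ in absolute value. The two points share a representative at level $k-1$. So the second bracket equals $f(x)-f(x')$ if $\chi_{k-1}$ vanishes at both. Otherwise it differs from $f(x)-f(x')$ by at most $4s_{k-1}+|x-x'|$, which is at most $6s_{k-1}$ unless $\tau$ is exceptional. Altogether,
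\begin{align*}
f(x)-f(x')\le{}&\sum_{j=1}^J\big(F_j(x)-F_j(x')\big)+4s_J+|x-x'|\,\mathbf 1_{\text{exceptional}}\\
&+24\sum_{j=k-1}^Js_j\big(\chi_j(x)+\chi_j(x')\big).
\end{align*}
For $k=J+1$ the same bound holds without the last sum, since $|x-x'|\le2s_J$ unless $\tau$ is exceptional.

\paragraph{Averaging.} Integrate against $\pi\otimes\Leb$ and average over $\tau$. Each $F_j$ is a function of $(G_j,G_{j-1})$ bounded by $6s_j$. So the first sum contributes at most $6\|\Psi\mu-\Psi\nu\|_1$.

Since $\sum_{i\le j+1}s_i^{-1}\le4/s_j$, Lemma~\ref{lem:sample}(b) shows that the measures $\rho_j$, as $\tau$ varies, satisfy \eqref{eq:dom} with
\[
w(x)=\frac{4L}{s_j}\sum_{x'}\big(\pi(x,x')+\pi(x',x)\big)|x-x'|,\qquad\sum_xw(x)=\frac{8LW}{s_j}.
\]
By \eqref{eq:rep} and Lemma~\ref{lem:resample},
\[
W\le6\|\Psi\mu-\Psi\nu\|_1+4s_J+\big(3T_0/T+192\,\delta LJ\big)W .
\]
By \eqref{eq:orders}, the last coefficient is at most $1/2$. \qed

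\section{Gluing}

\subsection{Proof of Lemma~\ref{lem:glue}}

The vector $z-\Psi\nu$ has at most $2nq$ nonzero entries, which bounds the number of roots. Write $W=W(\mu,\nu)$, and let $\eta_j$ be the $\ell_1$ norm of the part of $z-\Psi\mu$ at level $j$. We prove that, for each $1\le j\le J$,
\begin{equation}\label{eq:tail}
\mu\{x:\dist(x,S)>17Ls_j\}\le O\big(\eta_j+\delta L\Lambda^2W\big)/s_j .
\end{equation}
This suffices, because $\dist(x,S)\le2\le17Ls_1$ gives
\[
\int\dist(x,S)\,d\mu\le17Ls_J+\sum_{j=1}^J17Ls_j\,\mu\{\dist(\cdot,S)>17Ls_j\}.
\]

Fix $j$. Write $s=s_j$, $G_\tau=G_{j,\tau}$ and $R(x)=\dist(x,\supp\nu)$. Let $\alpha$ and $\alpha'$ be the restrictions of $\mu\otimes\Leb$ to $\{R>s\}$ and $\{R>3s\}$. The mass $|\alpha|$ is at most $W/s$, and we may assume that it is positive.

\paragraph{Step 1: an ideal walk.} We work on a measure space of total mass $|\alpha|$. Conditional probabilities have their usual meaning. Take $Z_0$ with law $\alpha$, and independent uniform $\tau_0,\tau\in\{0,1\}^h$. Define $\tau_k$ as in Algorithm~\ref{alg:glue}. For $k=0,\dots,h$, put $c_k=G_{\tau_k}(Z_k)$, and draw $Z_{k+1}$ from $\alpha$ conditioned on $G_{\tau_k}=c_k$. Write $Z_k=(X_k,\xi_k)$.

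Each $\tau_k$ is uniform. Resampling preserves $\alpha$, so each $Z_k$ has law $\alpha$ and is independent of $(\tau_0,\tau)$. Say that the walk \emph{jumps} if $|X_{k+1}-X_k|>2s$ for some $k$. By Lemma~\ref{lem:resample} with $\rho_\tau=\alpha$, this event has mass at most
\begin{equation}\label{eq:f1}
(h+1)\,\delta W/s .
\end{equation}

\paragraph{Step 2: the walk of the algorithm.} The cells $c_0,\dots,c_h$ form a Markov chain whose transitions are the normalized rows of the horizontal tables of $\alpha$. Given the walk up to $Z_h$, each digit $D_{i,\tau}(Z_{h+1})$ is distributed as the normalized row $c_h$ of a digit table of $\alpha$.

The algorithm describes the same chain with other matrices, and its chain is killed on a zero row. Start it from $c_0$. While the two chains agree, couple each horizontal step maximally, and then couple each of the $j$ digits maximally. If a row $a\ge0$ is replaced by the positive part of $a+e$, the probability of disagreement at that step is at most $\min\{1,\|e\|_1/\|a\|_1\}$. This includes the case where the positive part is zero.

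After removing the factor $s/T$, the perturbation $e$ has two parts. One comes from $z-\Psi\mu$. Different steps use different families of tables, and each $\tau_k$ is uniform. So this part contributes a total mass of disagreement of at most $\eta_j/s$.

The other part is the table of the signed measure
\[
\mu|_{\{R\le s\}}-\nu=\sum_{R(x)\le s}\pi(x,x')(\delta_x-\delta_{x'})-\sum_{R(x)>s}\pi(x,x')\,\delta_{x'},
\]
where $\pi$ is an optimal coupling of $\mu$ and $\nu$, and $\delta_x$ is the point mass at $x$. For an index $\kappa\in\{0,1\}^h$, let $\Xi_\kappa(x,x')$ be the set of $\xi$ for which some variable of a horizontal or digit table with label $(j,\kappa)$ differs at $(x,\xi)$ and $(x',\xi)$. Define
\[
\rho_\kappa=\sum_{R(x)\le s}\pi(x,x')(\delta_x+\delta_{x'})\otimes\Leb|_{\Xi_\kappa(x,x')}+\sum_{R(x)>s}\pi(x,x')\,\delta_{x'}\otimes\Leb .
\]
Write $\rho_\kappa(c)$, $\alpha(c)$ and $\alpha'(c)$ for the masses of $\{G_\kappa=c\}$. Thresholds outside $\Xi_\kappa$ cancel, so row $c$ of this part of the perturbation has norm at most $\rho_\kappa(c)$.

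Suppose that $R(X_0)>17Ls$ and that the walk does not jump. Then $R(X_k)>3s$ for all $k$. Hence one step taken at the index $\kappa$ contributes a mass of disagreement of at most
\[
\sum_c\alpha'(c)\min\Big\{1,\frac{\rho_\kappa(c)}{\alpha(c)}\Big\}\le\sum_c\frac{2\alpha'(c)\rho_\kappa(c)}{\alpha(c)+\rho_\kappa(c)}\le\Jump_{j,\kappa}(\alpha+\rho_\kappa).
\]
The last inequality holds because $\rho_\kappa$ is supported on $\{R\le s\}$, which is more than $2s$ away from every point with $R>3s$.

The measure of $\Xi_\kappa$ is at most $\sum_{i\le j}\Delta_{i,\kappa}$ plus the sum of $\Delta_{j,\kappa'}$ over the $h$ neighbors $\kappa'$ of $\kappa$. Also, $|x-x'|>s$ whenever $R(x)>s$ and $\pi(x,x')>0$. By Lemma~\ref{lem:sample}(b), the measures $\alpha+\rho_\kappa$ therefore satisfy \eqref{eq:dom} with
\[
w(x)=\frac{(h+2)L}{s}\sum_{x'}\big(\pi(x,x')+\pi(x',x)\big)|x-x'| .
\]
We apply Lemma~\ref{lem:resample} to each of the at most $h+J$ steps. The event that $R(X_0)>17Ls$, the walk does not jump, and the chains disagree has mass at most
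\begin{equation}\label{eq:f2}
\eta_j/s+2(h+J)(h+2)\,\delta LW/s .
\end{equation}

\paragraph{Step 3: a common anchor.} Without jumps, $|X_{h+1}-X_0|\le r:=2(h+1)s$. This displacement depends on $\tau$, so it could be aligned with $u_\tau$ and cost a factor $\sqrt d$. To rule this out, we compare both points with an anchor, chosen by exponential weights as in \cite{MT}.

For $x,v\in\supp\mu$, let $Q(v\mid x)$ be the probability proportional to $e^{-|x-v|/r}$. Its normalizing sum is at least one. Hence
\[
Q(\{v:|x-v|>rt\}\mid x)\le ne^{-t}\le1/T,\qquad Q(v\mid x)\le e^2Q(v\mid x')\ \text{ if }|x-x'|\le r .
\]
Draw $V\sim Q(\cdot\mid X_0)$, independently of everything else given $X_0$. Since $C_0\ge6$, we have $3\sqrt t\cdot rt\le Ls$. The event $|X_0-V|>Ls$ has mass at most $|\alpha|/T$.

Next consider the event that the walk does not jump and $|\ip{u_\tau}{X_{h+1}-V}|>Ls$. At the cost of a factor $e^2$, we may bound its mass with $V$ drawn from $Q(\cdot\mid X_{h+1})$ instead. The pair $(X_{h+1},V)$ is then independent of $\tau$, so Lemma~\ref{lem:sample}(d) applies to its difference. The two events of this step have total mass at most
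\begin{equation}\label{eq:f3}
\big(1+e^2(1+T_0)\big)|\alpha|/T=O(\delta W/s).
\end{equation}

\paragraph{Step 4: decoding.} Say that the experiment \emph{fails} if the walk jumps, the chains disagree, $|X_0-V|>Ls$, or $|\ip{u_\tau}{X_{h+1}-V}|>Ls$. By \eqref{eq:f1}--\eqref{eq:f3}, failure together with $R(X_0)>17Ls$ has mass $O(\eta_j+\delta L\Lambda^2W)/s$. Since $\dist(\cdot,S)\le R$, the bound \eqref{eq:tail} follows from Markov's inequality and the next claim.

\medskip
\emph{If the probability of failure given $(Z_0,V,\tau_0)$ is at most $10^{-4}$, then $\dist(X_0,S)\le17Ls$.}
\medskip

Under this hypothesis $|X_0-V|\le Ls$. Moreover $(j,\tau_0,c_0)$ is a root, since otherwise the chain of the algorithm is always killed. Call $\tau$ \emph{good} if $|\ip{u_\tau}V|\le2L$ and the probability of failure given $(Z_0,V,\tau_0,\tau)$ is less than $1/16$. By Markov's inequality and Lemma~\ref{lem:sample}(d), at most $0.0016\,T+T_0\le T/256$ indices are bad.

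Fix a good $\tau$ and $i\le j$. When the experiment does not fail, the digit $D_{i,\tau}(Z_{h+1})$ is the residue of an integer within $2$ of $\ip{u_\tau}V/(Ls_i)$. There are at most five such residues, and the algorithm gives them total mass above $15/16$. So $a_i$ is one of them.

We show by induction that $|p_i-\ip{u_\tau}V|\le2Ls_i$. This holds for $i=0$. If it holds for $i-1$, the integer just described is within $6$ of $p_{i-1}/(Ls_i)$. Every other integer in its residue class is at distance at least $10$, so the algorithm picks the right one. Thus $|p(\tau)-\ip{u_\tau}V|\le2Ls$ for all good $\tau$.

Let $V+v$ be the minimizer in step 3 of Algorithm~\ref{alg:glue}. Comparing its objective with that of $V$, the triangle inequality gives
\[
\sum_{\tau\text{ good}}|\ip{u_\tau}v|-\sum_{\tau\text{ bad}}|\ip{u_\tau}v|\le4LsT .
\]
By Lemma~\ref{lem:sample}(d) and Cauchy--Schwarz, the sum over the bad indices is at most $T|v|/8$, while the sum over all indices is at least $T|v|/2$. The left side is therefore at least $T|v|/4$, and $|v|\le16Ls$. Projection onto $\Omega$ does not increase the distance to $V$. This proves the claim and the lemma. \qed

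\section{Sparse measure recovery}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume Lemma~\ref{lem:sample} and \eqref{eq:nsp}, which hold together with probability at least $0.98$. By Lemma~\ref{lem:size}, $m=O(nq\log M)=O(nd\Lambda^{19})$ and (i) holds. The algorithms perform polynomially many matrix products, linear programs and $n$-median computations, all of size $\poly(n,d,\Lambda)$. This gives (ii).

For (iii), let $\mu_*\in\cP_n$ attain $\sigma_n(\mu)$. By (i),
\[
E:=\|K_0y-A\Psi\mu_*\|_1\le K_0\big(\|y-\Phi\mu\|_1+\sigma_n(\mu)\big).
\]

\paragraph{Decompression.} Write the minimizer in step 1 as $\Psi\mu_*+v$. Let $U$ be the support of $\Psi\mu_*$, so that $|U|\le nq$. Comparing the objective with its value at $\Psi\mu_*$ gives
\[
\|v_{U^c}\|_1-\|v_U\|_1+3\|Av\|_1\le6E .
\]
With \eqref{eq:nsp}, this yields $\frac12\|v_{U^c}\|_1+\|Av\|_1\le6E$, and then $\|v\|_1\le18E$. Keeping the $nq$ largest entries at most doubles the error. Hence
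\[
\eta:=\|z-\Psi\mu_*\|_1\le36E .
\]

\paragraph{One round.} Let $\nu$ and $\nu^+$ be the estimates before and after a round. Put $r=\int\dist(x,S)\,d\mu_*$. Moving each atom of $\mu_*$ to a nearest point of $S$ gives a feasible measure in step 2(b), with objective at most $K_0r+\eta$. So $\|\Psi\nu'-\Psi\mu_*\|_1\le K_0r+2\eta$. Since $|S|+n\le2nq+2n\le N$, Lemma~\ref{lem:embed} gives
\[
W(\mu_*,\nu')\le12K_0r+24\eta+8s_J .
\]
Also $W(\nu',\nu^+)=O(\sigma_n(\nu'))=O(W(\mu_*,\nu'))$. Bounding $r$ by Lemma~\ref{lem:glue}, we obtain
\[
W(\mu_*,\nu^+)\le O(K_0L)(\eta+s_J)+O(\delta K_0L^2\Lambda^3)\,W(\mu_*,\nu).
\]
By \eqref{eq:orders}, the last coefficient is $O(\Lambda^{-1/2})$. It is at most $1/2$ when $\Lambda_0$ is large enough.

\paragraph{All rounds.} The initial error is at most one. After $J$ rounds,
\[
W(\mu,\nu)\le\sigma_n(\mu)+O(K_0^2L)\big(\sigma_n(\mu)+\|y-\Phi\mu\|_1\big)+O(K_0L)\,s_J .
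\]
Here $K_0^2L=O(\Lambda^{12})$. The last term is at most $\epsilon$, because $s_J\le2^{-\Lambda}\epsilon$ and $K_0L=O(\Lambda^7)$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

For $\mu,\mu'\in\cP_n$, apply the hypothesis to both measures with $y=\Phi\mu$. This gives
\begin{equation}\label{eq:two}
W(\mu,\mu')\le K\|\Phi\mu-\Phi\mu'\|_1+2\epsilon .
\end{equation}

Fix a unit vector $e_1$. For $v\in(\R^d)^n$ with $\max_i|v_i|=1/(8n)$, let $\mu_v$ be uniform on the points $\frac{i}{2n}e_1+v_i$, $1\le i\le n$. If $m<nd$, the Borsuk--Ulam theorem gives such a $v$ with $\Phi\mu_v=\Phi\mu_{-v}$. An atom of $\mu_v$ with $|v_i|=1/(8n)$ is at distance at least $1/(4n)$ from $\supp\mu_{-v}$. So $W(\mu_v,\mu_{-v})\ge1/(4n^2)>2\epsilon$, which contradicts \eqref{eq:two}.

Now let $d\ge2$ and $k=\lfloor\sqrt n\rfloor$. Place a planar $k\times k$ grid of spacing $1/k$ in $\Omega$. Two probability measures on this grid with disjoint supports are at distance at least $1/k\ge4\epsilon$. For such a pair, \eqref{eq:two} and (i) give
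\[
\frac{W(\mu,\mu')}{2K}\le\|\Phi\mu-\Phi\mu'\|_1\le W(\mu,\mu').
\]
Each term depends only on $\mu-\mu'$ and is homogeneous in it. The inequalities therefore extend to all probability measures on the grid. Naor and Schechtman \cite{NS} prove that every embedding of this metric space into $L_1$ has distortion $\Omega(\sqrt{\log k})$. Hence $K=\Omega(\sqrt{\log n})$. \qed

\end{document}
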